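\documentclass[journal, a4paper, technote]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathbf{M}}

\begin{document}

\title{On Block Codes for Constrained Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code for a source with forbidden transitions need only distinguish the sequences that the source can produce. Dalai and Leonardi showed by example that its expected length on $n$ symbols can then be smaller than their entropy $H_n$. We ask which quantity takes the place of $H_n$ in the block coding theorem.

For binary codes and a stationary irreducible Markov source on a finite alphabet, we show that the expected length is at least $H_n-\gamma$. Here $\gamma$ is the least mutual information between two symbols that have the stationary marginals and always form an allowed transition. Unless the source is the maxentropic chain of its graph, long blocks attain this bound to within $0.087$ bits, and the spectral radius condition of Dalai and Leonardi determines the optimal length up to $o(1)$. Under a generic irrationality condition, the optimal length is
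\begin{equation*}
H_n-\gamma+\log\log e-\tfrac12+o(1),
\end{equation*}
and the saving over the Huffman code tends to $\gamma$, which is positive for every constrained source. Under the same hypotheses we obtain the corresponding estimates for each fixed decoding delay. The asymptotic estimates for unrestricted delay extend to unifilar finite state sources. An example shows that the maxentropic exception cannot be removed.
\end{abstract}

\section{Introduction}

The classic way to compress a source with memory goes back to Shannon \cite{shannon}. One cuts the output into blocks of $n$ symbols, replaces each block by a word from a fixed table, and concatenates the words. If $H_n=H(X_1,\ldots,X_n)$, the best prefix code satisfies
\begin{equation}\label{eq:classic}
H_n\le E[l(X_1\cdots X_n)]\le H_n+1 .
\end{equation}
By McMillan's theorem \cite{mcmillan}, nothing is gained by using other tables in which all concatenations of codewords are distinct (see \cite[Sec.~3.5]{gallager}).

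Dalai and Leonardi \cite{DL05,DL08} observed that this requirement is too strong for a \emph{constrained} source, one that cannot produce every sequence. They exhibited Markov sources with codes that are injective on all producible sequences and violate the lower bound in \eqref{eq:classic}. They also replaced Kraft's inequality by a spectral radius condition, which is necessary but not sufficient. In \cite[Sec.~V]{DL05} they asked whether there is an analogue of the Huffman code in this setting, and whether coding blocks can help.

Later work has followed other directions. Della Fiore \cite{dellafiore} improved on the code of \cite{DL08}, for the same four-symbol source, by an injective map on whole messages. As with one-to-one codes \cite{SV}, the words of that map are not required to be decodable when concatenated. Merhav \cite{merhav} proved a necessary spectral condition for finite state encoders. To our knowledge, block codes that go below $H_n$ have been constructed only for specially chosen sources, and for a general constrained source no upper bound better than Huffman's has been given.

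In this paper we ask what replaces $H_n$ in \eqref{eq:classic}. For a stationary irreducible Markov source with transition matrix $\mathbf P$ and stationary distribution $\mu$, define the \emph{gain}
\begin{equation}\label{eq:gamma}
\gamma=\min\{I(U;V):\ U\sim\mu,\ V\sim\mu,\ P_{UV}>0\ \text{a.s.}\}.
\end{equation}
We show that $H_n-\gamma$ is a lower bound for every $n$. For all transition matrices on a given graph except the maxentropic one, it is attained by long blocks up to a rounding loss of less than $0.087$ bits. Under an irrationality condition, the rounding loss has the same limit as that of the Huffman code. For every constrained source that satisfies this condition, therefore, the Huffman code on long blocks is suboptimal by $\gamma+o(1)$ bits per block, with $\gamma>0$. The main tool is a sufficient condition of Kraft type, which becomes tight when the codeword lengths are spread over many values.

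Section \ref{sec:ex} presents two examples. In Section \ref{sec:main} we state and prove the coding theorem, including its dependence on the decoding delay. Section \ref{sec:rem} discusses the exceptional case and treats finite state sources.

\section{Two Motivating Examples}\label{sec:ex}

\noindent\textbf{A source without consecutive ones}

Let $X$ be the stationary binary Markov source with $P_{00}=P_{01}=1/2$ and $P_{10}=1$. It produces five blocks of length $3$, with entropy $H_3=2.2516\ldots$ bits. The Huffman code for these blocks has expected length $7/3$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|l|l|}
\hline
block & probability & codeword & with the next bit\\
\hline
000 & 1/6 & 011 & 0110, 0111\\
001 & 1/6 & 01 & 010\\
010 & 1/3 & 00 & 000, 001\\
100 & 1/6 & 11 & 110, 111\\
101 & 1/6 & 1 & 10\\
\hline
\end{tabular}
\vspace{1mm}
\caption{A block code decodable with one bit of delay.}
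\label{tab:code}
\end{table}

The code of Table \ref{tab:code} has expected length $2$. Each codeword starts with the first symbol of its block, so the codeword of a block ending in $1$ can only be followed by a $0$. The words in the last column form a prefix code, and the decoder identifies each block after reading one further bit or reaching the end of the message. Only one joint distribution is admissible in \eqref{eq:gamma}, and it gives $\gamma=H_3-2$. The code is thus optimal.

\vspace{0.3cm}
\noindent\textbf{A walk on a cycle}

Let $X$ take values in the integers modulo $m\ge3$, moving from $j$ to $j+1$ with probability $a\in(0,1)$ and staying at $j$ otherwise. With $h_2$ the binary entropy function, $H_n=\log m+(n-1)h_2(a)$. In \eqref{eq:gamma} we have $H(V|U)\le1$, with equality for the fair walk, so $\gamma=\log m-1$ for every $a$.

Suppose that $\log(a/(1-a))$ is irrational. We will see that the optimal expected length is
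\begin{equation*}
(n-1)h_2(a)+1.0287\ldots+o(1).
\end{equation*}
The $\log m$ bits that the Huffman code spends on the first symbol have shrunk to one. Yet the encoder never looks at the previous block, and a message consisting of a single block is still decodable.

The mechanism is that of Table \ref{tab:code}. Each codeword starts with a label for the first symbol of its block. Only two of the $m$ labels can follow a given codeword, and its other continuations remain available for longer codewords. To fill this space one needs codewords of many different lengths. Long blocks supply them, provided that $a\ne1/2$.

\section{Block coding for constrained sources}\label{sec:main}

\subsection{Definitions and main result}

In this section $X$ is a stationary irreducible first order Markov source on a finite alphabet $\X$. Codes are binary and logarithms are to base $2$. We write $N(j)=\{i:P_{ji}>0\}$, and $\X^{(n)}$ for the set of producible blocks $x=x_1\cdots x_n$. A block has probability $p(x)$ and self-information $z(x)=-\log p(x)$. Unless otherwise specified, expectations of functions of a block are taken under $p$.

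\begin{definition}
An \emph{$n$-block code} assigns a nonempty word $w(x)$, of length $l(x)$, to each $x\in\X^{(n)}$, and encodes sequences of blocks by concatenation. Following \cite{DL08}, it is \emph{uniquely decodable for $X$} if it is injective on the producible finite sequences of blocks. It has \emph{delay $d$} if, in addition, $x=x'$ whenever the encodings of two producible infinite sequences, starting with the blocks $x$ and $x'$, agree in their first $l(x)+d$ bits.
\end{definition}

Let $L_n$ be the least value of $E[l]$ over the $n$-block codes that are uniquely decodable for $X$, and let $L_{n,d}$ be the least value over those with delay $d$. The codes with delay $0$ are the prefix codes, so $L_{n,0}$ is the expected length of the Huffman code.

To a length function we associate the matrix
\begin{equation}\label{eq:M}
\M_{ii'}=\sum_{x:\ x_1=i,\ i'\in N(x_n)}2^{-l(x)},\qquad i,i'\in\X.
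\end{equation}
The known necessary condition can be put in the following form.

\begin{thm}[Dalai and Leonardi, \cite{DL08}]\label{th:DL}
If the code is uniquely decodable for $X$, then the spectral radius $\rho(\M)$ is at most $1$.
\end{thm}

The matrix used in \cite{DL08} is $\mathbf{AB}$, where $\mathbf A_{xi}=1\{i\in N(x_n)\}$ and $\mathbf B_{ix}=1\{x_1=i\}2^{-l(x)}$. It has the same spectral radius as $\M=\mathbf{BA}$. We recall the counting argument, which we will use again. An entry of $\M^k$ is the Kraft sum of at most $|\X|^{kn}$ distinct nonempty words. The words of any one length contribute at most $1$, and those longer than $kn\log|\X|$ contribute at most $1$ together. Hence
\begin{equation}\label{eq:count}
(\M^k)_{ii'}\le 1+kn\log|\X| ,
\end{equation}
which forces $\rho(\M)\le1$. We denote by $\Lambda_n$ the least value of $E[l]$ over all positive integer lengths with $\rho(\M)\le1$, whether or not they belong to a code.

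\begin{definition}\label{def:gd}
Let $W$ be a channel from $\X$ to $\{0,1\}^d$, and let $S$ be its output when the input has distribution $\mu$. Let $T_j$ be the set of words $s$ such that $W(s|i)>0$ for some $i\in N(j)$. The \emph{gain at delay $d$} is
\begin{equation*}
\gamma_d=\max_W\Big\{H(S)-\sum_j\mu_j\log|T_j|\Big\}.
\end{equation*}
\end{definition}

The maximum exists because the expression is upper semicontinuous in $W$.

\begin{definition}\label{def:irr}
For a closed walk $\Gamma$ in the transition graph, let $P(\Gamma)$ be the product of its transition probabilities. Let $\R$ be the set of numbers $\log(P(\Gamma)/P(\Gamma'))$, where $\Gamma$ and $\Gamma'$ are closed walks of equal length. The source is \emph{maxentropic} if $\R=\{0\}$, and \emph{irrational} if $\R$ contains an irrational number.
\end{definition}

If $\R=\{0\}$, a comparison of powers of closed walks gives $P(\Gamma)=\rho^{-|\Gamma|}$ for a constant $\rho$. Then $P_{ji}=v_i/(\rho v_j)$ on all edges for some positive vector $v$, which must be the Perron vector of the adjacency matrix. Each graph thus carries exactly one maxentropic source, the chain of maximal entropy rate found in \cite{shannon}. If the graph is not a single cycle, one of the logarithms in Definition \ref{def:irr} is consequently a nonconstant analytic function of $\mathbf P$, and almost every source on the graph is irrational.

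Two constants account for the rounding of lengths to integers:
\begin{align*}
\sigma&=1+\log\log e-\log e=0.0860\ldots,\\
\kappa&=\log\log e-\tfrac12=0.0287\ldots
\end{align*}

\begin{thm}\label{th:main}
Let $X$ be a stationary irreducible Markov source on a finite alphabet, and fix $d\ge0$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item For every $n$, $\ L_n\ge\Lambda_n\ge H_n-\gamma$.
\item If $X$ is not maxentropic, all limit points of the sequences
\begin{equation*}
L_n-(H_n-\gamma)\quad\text{and}\quad L_{n,d}-(H_n-\gamma_d)
\end{equation*}
lie in $[0,\sigma]$.
\item If $X$ is irrational, both sequences converge to $\kappa$. In particular, $L_{n,0}-L_n\to\gamma$ and $L_{n,0}-L_{n,d}\to\gamma_d$.
\item If $X$ is not maxentropic, $L_n-\Lambda_n\to0$.
\end{enumerate}
\end{thm}

The proof occupies the rest of the section.

\subsection{Two preliminary lemmas}

For a positive vector $\lambda$ on $\X$, write $\lambda(N(j))=\sum_{i\in N(j)}\lambda_i$ and
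\begin{equation*}
F(\lambda)=\sum_i\mu_i\log\frac{\lambda_i}{\mu_i}-\sum_j\mu_j\log\lambda(N(j)).
\end{equation*}
The minimum \eqref{eq:gamma} is known in channel coding as a lower bound on the zero undetected error capacity of the channel $\mathbf P$ \cite{CN}. Part (i) of the next lemma is a standard duality, familiar from mismatched decoding \cite{MKLS}.

\begin{lem}\label{lem:gain}
(i) $\gamma=\sup_\lambda F(\lambda)$. (ii) $0=\gamma_0\le\gamma_1\le\cdots$ and $\gamma_d\to\gamma$. (iii) $\gamma>0$ if and only if $\mathbf P$ has a zero entry.
\end{lem}
\begin{IEEEproof}
(i) Let $K$ range over the stochastic matrices with $K_{ji}=0$ for $i\notin N(j)$, let $f\in\mathbb R^\X$, and set
\begin{multline*}
\Phi(K,f)=H(\mu)+\sum_{j,i}\mu_jK_{ji}\log K_{ji}\\
+\sum_i\big(\mu_i-(\mu K)_i\big)f_i .
\end{multline*}
For $\lambda_i=2^{f_i}$, the log-sum inequality gives $\min_K\Phi=F(\lambda)$. On the other hand, $\sup_f\Phi$ is infinite unless $\mu K=\mu$, in which case it is the mutual information of the joint distribution $\mu_jK_{ji}$. The function $\Phi$ is affine in $f$, and it is convex and continuous in $K$, which ranges over a compact convex set. The minimax theorem gives (i).

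(ii) Clearly $\gamma_0=0$, and appending a constant bit to $S$ shows that $\gamma_d\le\gamma_{d+1}$. Let $(U,V)$ attain \eqref{eq:gamma}, and obtain $S$ by passing $V$ through $W$. Since $S\in T_U$,
\begin{equation*}
\gamma\ge I(U;S)\ge H(S)-\sum_j\mu_j\log|T_j| ,
\end{equation*}
so $\gamma_d\le\gamma$. Given positive integers $r_i$ with $\sum_i r_i\le2^d$, take disjoint sets $S_i\subseteq\{0,1\}^d$ of sizes $r_i$ and let $W(\cdot|i)$ be uniform on $S_i$. This gives $\gamma_d\ge F(r)$. As $F$ is continuous and invariant under scaling, integer vectors approach its supremum.

(iii) We have $\gamma=0$ exactly when an independent pair is admissible in \eqref{eq:gamma}.
\end{IEEEproof}

The second lemma describes the distribution of $z$. Its Fourier argument is of the kind used in \cite{MS} for the Shannon code. Fix $k\ge1$, and call a function on $\X^{(n)}$ a \emph{boundary function} if it depends only on the first $k$ and the last $k$ symbols. Until Section \ref{sec:rem} we only need $k=1$.

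\begin{lem}\label{lem:spread}
(i) If $X$ is not maxentropic, then for every $B$
\begin{equation*}
\sup_t\Pr\{|z-t|\le B\}\to0\qquad(n\to\infty).
\end{equation*}
In particular, $\max_xp(x)\to0$.

(ii) Let $X$ be irrational. Let $g_n$ be arbitrary real boundary functions, and let $f_n\ge0$ be uniformly bounded boundary functions of mean $1$. Under the distribution $p(x)f_n(x)$, the law of $z+g_n$ modulo $1$ tends to the uniform law.
\end{lem}
\begin{IEEEproof}
Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. We claim that
\begin{equation}\label{eq:fourier}
\sup_f\big|E[f\,\chi(\theta z)]\big|\to0\qquad\text{if }\theta\R\not\subseteq\mathbb Z,
\end{equation}
where $f$ ranges over the complex boundary functions with $|f|\le1$. Let $\mathbf P_\theta$ have entries $P_{ji}\chi(-\theta\log P_{ji})$ on the edges and $0$ elsewhere. The expectation in \eqref{eq:fourier} is a linear combination, with bounded coefficients, of the entries of $\mathbf P_\theta^{\,n-2k+1}$. By Wielandt's theorem \cite[Th.~8.4.5]{HJ}, either $\rho(\mathbf P_\theta)<1$, or $\mathbf P_\theta=\zeta\mathbf{DPD}^{-1}$ with $|\zeta|=1$ and $\mathbf D$ diagonal. In the second case $\chi(-\theta\log P(\Gamma))=\zeta^{|\Gamma|}$ for every closed walk, so $\theta\R\subseteq\mathbb Z$. This proves \eqref{eq:fourier}.

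If $X$ is not maxentropic, \eqref{eq:fourier} applies to all but countably many $\theta$. Esseen's inequality \cite[Ch.~III]{petrov} bounds the supremum in (i) by $C_B\int_{-1}^1|E[\chi(\theta z)]|\,d\theta$, with $C_B$ depending only on $B$. This tends to $0$ by dominated convergence. If $X$ is irrational, \eqref{eq:fourier} applies to every nonzero integer $\theta$. Taking $f$ proportional to $f_n\chi(\theta g_n)$, we obtain (ii) from Weyl's criterion.
\end{IEEEproof}

\subsection{A sufficient condition of Kraft type}

The next theorem holds for any source, and we will apply it with blocks as symbols. Describing a codeword together with the bits that may follow it is a device from the theory of almost instantaneous codes \cite{YTH,HI}. There the encoder restricts those bits by switching between tables. Here there is a single table, and the restriction comes from the source.

\begin{thm}\label{th:kraft}
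Consider a source on a finite alphabet. Suppose that each symbol $x$ is given an integer $l(x)\ge\max(d,1)$, a word $s(x)\in\{0,1\}^d$ and a nonempty set $T(x)\subseteq\{0,1\}^d$, such that $s(x')\in T(x)$ whenever $x'$ can follow $x$. Suppose that, for every $s\in\{0,1\}^d$ and every integer $t$,
\begin{equation}\label{eq:kraft}
\sum_{x:\,s(x)=s}|T(x)|2^{-l(x)}
+2^d\!\!\sum_{\substack{x:\,s(x)=s\\ t-d<l(x)\le t}}\!\!2^{-l(x)}\le1 .
\end{equation}
Then there is a code with lengths $l(x)$ that is uniquely decodable for the source and has delay $d$.
\end{thm}
\begin{IEEEproof}
We choose the codewords in order of nondecreasing length. When we reach $x$, let $t=l(x)$ and $s=s(x)$. The candidates for $w(x)$ are the $2^{t-d}$ words of length $t$ that start with $s$. For each earlier symbol $x'$ we discard
\begin{itemize}
\item the candidates with a prefix in $w(x')T(x')$, if $l(x')\le t-d$;
\item the candidates with prefix $w(x')$, if $l(x')>t-d$.
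\end{itemize}
Nothing is discarded unless $s(x')=s$. In that case the discarded fraction is $|T(x')|2^{-l(x')}$ under the first rule and $2^d2^{-l(x')}$ under the second. The term of $x$ itself in \eqref{eq:kraft} is positive and has not been used, so a candidate survives.

The resulting codewords are distinct. Moreover,
\begin{quote}
$(*)$ if $x\ne x'$, no word of $w(x')T(x')$ is a prefix of a word of $w(x)T(x)$.
\end{quote}
Indeed, a violation has $l(x')\le l(x)$, and the situation is symmetric if the lengths are equal, so we may suppose that $x'$ was treated first. Then $w(x)$ would have been discarded by one of the two rules.

If $x$ is followed by at least one symbol, the encoding starts with a word of $w(x)T(x)$. The delay condition therefore follows from $(*)$. Now suppose that two producible finite sequences, starting with $x$ and $x'$, have the same encoding. If both have one symbol, $x=x'$ because the codewords are distinct. If both have more, $x=x'$ by $(*)$. If only the first has one symbol, then $w(x)$ has a prefix in $w(x')T(x')$. Since $T(x)$ is nonempty, $(*)$ gives $x=x'$, and the two encodings have different lengths, which is absurd. We may thus cancel the first symbol and conclude by induction.
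\end{IEEEproof}

For long blocks the second sum in \eqref{eq:kraft} is negligible, and the first only needs to be controlled on average.

\begin{lem}\label{lem:real}
Let $X$ be not maxentropic, and fix $d$, $B$ and $\varepsilon>0$. For all $n\ge n_0(X,d,B,\varepsilon)$ the following holds. Let $W$ and $T_j$ be as in Definition \ref{def:gd}. Suppose that each block $x$ is given a random pair $(s(x),l(x))$, where $s(x)\sim W(\cdot|x_1)$ and $l(x)$ is an integer with $|l(x)-z(x)|\le B$. Write $\mathbb E$ for the expectation over these pairs. If, for every $s$,
\begin{equation}\label{eq:avg}
\sum_x\mathbb E\big[1\{s(x)=s\}\,|T_{x_n}|\,2^{-l(x)}\big]\le1-\varepsilon,
\end{equation}
then $L_{n,d}\le\sum_xp(x)\,\mathbb E[l(x)]+\varepsilon$.
\end{lem}
\begin{IEEEproof}
Draw the pairs independently and set $T(x)=T_{x_n}$. Consider the first sum in \eqref{eq:kraft}, for each of the $2^d$ words $s$, and the sum $\sum_xp(x)(l(x)-z(x))$. In each of them the term of $x$ is at most a constant times $p(x)$ in absolute value. Their variances are thus $O(\max_xp(x))$, which tends to $0$ by Lemma \ref{lem:spread}. By Chebyshev's inequality, for large $n$ there is a realization in which all these sums are within $\varepsilon/2$ of their means.

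The second term of \eqref{eq:kraft} is at most $2^{d+B}\Pr\{|z-t|\le B+d\}$, which for large $n$ is below $\varepsilon/2$ for all $t$. Finally, $\min_xl(x)\ge-\log\max_xp(x)-B\to\infty$. Theorem \ref{th:kraft} now applies.
\end{IEEEproof}

\subsection{The upper bounds in (b) and (c)}\label{sec:direct}

Let $W$ attain $\gamma_d$, and let $q$ be the distribution of its output. Draw $s(x)$ from $W(\cdot|x_1)$. For $q(s)>0$ define the ideal length
\begin{equation*}
y(x,s)=z(x)+\log q(s)+\log|T_{x_n}| .
\end{equation*}
Its mean under $p(x)W(s|x_1)$ is $H_n-\gamma_d$, the difference $y-z$ is bounded, and
\begin{equation}\label{eq:ideal}
\sum_xW(s|x_1)|T_{x_n}|2^{-y(x,s)}=\sum_xp(x)\frac{W(s|x_1)}{q(s)}=1 .
\end{equation}
It remains to round. Fix $\delta>0$.

For (b), put $y'=y+\delta$ and $u=\lceil y'\rceil-y'$. Let $l=\lceil y'\rceil-1$ with probability $2^u-1$, and $l=\lceil y'\rceil$ otherwise. Given $x$ and $s$, the mean of $2^{-l}$ is $2^{-y'}$ and the mean of $l-y'$ is $u+1-2^u\le\sigma$. By \eqref{eq:ideal}, the left side of \eqref{eq:avg} is at most $2^{-\delta}$. Apply Lemma \ref{lem:real} with a small $\varepsilon$, and let $\varepsilon$ and $\delta$ tend to $0$. This gives
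\begin{equation}\label{eq:upper}
\limsup_n\,(L_{n,d}-H_n+\gamma_d)\le\sigma .
\end{equation}

For (c), let
\begin{equation*}
\tau=\log\int_0^12^{-u}\,du=\log\log e-1 .
\end{equation*}
Put $y'=y+\tau+\delta$, $l=\lceil y'\rceil$ and $u=l-y'$. For each $s$ with $q(s)>0$, Lemma \ref{lem:spread}(ii) shows that $u$ is asymptotically uniform on $[0,1)$ under the distribution $p(x)W(s|x_1)/q(s)$. The left side of \eqref{eq:avg} therefore tends to $2^{-\tau-\delta}2^\tau=2^{-\delta}$, and the mean of $l-y$ tends to $\tau+\delta+\frac12=\kappa+\delta$. Hence \eqref{eq:upper} holds with $\kappa$ in place of $\sigma$.

Since $L_n\le L_{n,d}$ for every $d$ and $\gamma_d\to\gamma$, the upper bounds on $L_n$ follow.

\subsection{Part (a) and the lower bounds in (b) and (c)}\label{sec:conv}

All the lower bounds come from a weighted Kraft inequality.

\begin{lem}\label{lem:conv}
Let $G\subseteq\X^{(n)}$, let $l$ be integer valued, and let $c$ be a positive function with
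\begin{equation}\label{eq:weighted}
\sum_{x\in G}c(x)2^{-l(x)}\le1 .
\end{equation}
Put $y=z+\log c$. Then $E[(l-y)1_G]\ge(p(G)-1)\log e$. If, as $n\to\infty$, $p(G)\to1$ and $y$ becomes uniform modulo $1$, then $\liminf_n E[(l-y)1_G]\ge\kappa$.
\end{lem}
\begin{IEEEproof}
Condition \eqref{eq:weighted} says that $E[2^{y-l}1_G]\le1$. The first claim follows from $l-y\ge(1-2^{y-l})\log e$. For the second, note that $l+2^{y-l}\log e=l+2^{1+y+\tau-l}$ is minimized over the integers at $l=\lceil y+\tau\rceil$, as one sees by comparing consecutive values of $l$. With $u=\lceil y+\tau\rceil-(y+\tau)$, this gives
\begin{equation*}
l-y+2^{y-l}\log e\ \ge\ \tau+u+2^{1-u}.
\end{equation*}
The right side is bounded, and its mean tends to $\tau+\frac12+\log e=\kappa+\log e$. Multiply by $1_G$ and take expectations.
\end{IEEEproof}

\emph{Unrestricted delay.} Let $l$ satisfy $\rho(\M)\le1$, and let $\eta>0$. The vector
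\begin{equation}\label{eq:lambda}
\lambda=\sum_{k\ge0}2^{-k\eta}\M^k\mathbf 1
\end{equation}
is finite and positive, and $\M\lambda\le2^\eta\lambda$. Explicitly,
\begin{equation}\label{eq:sub}
\sum_{x:\,x_1=i}\lambda(N(x_n))\,2^{-l(x)}\le2^\eta\lambda_i\qquad(i\in\X).
\end{equation}
Multiplying by $2^{-\eta}\mu_i/\lambda_i$ and summing over $i$, we get \eqref{eq:weighted} with $G=\X^{(n)}$ and
\begin{equation}\label{eq:c}
c(x)=2^{-\eta}\mu_{x_1}\lambda(N(x_n))/\lambda_{x_1}.
\end{equation}
By stationarity, $E[y]=H_n-F(\lambda)-\eta$. Lemmas \ref{lem:conv} and \ref{lem:gain} give
\begin{equation}\label{eq:lower}
E[l]\ge H_n-F(\lambda)-\eta\ge H_n-\gamma-\eta .
\end{equation}
Together with Theorem \ref{th:DL}, this proves (a). If $X$ is irrational, take $\eta=1/n$. Since $\log c$ is a boundary function, Lemma \ref{lem:spread}(ii) and the second claim of Lemma \ref{lem:conv} give $L_n\ge H_n-\gamma+\kappa-o(1)$.

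\emph{Delay $d$.} Let $X$ be not maxentropic, take a code with delay $d$, and let $G=\{x:l(x)\ge d\}$. Fewer than $2^d$ blocks lie outside $G$. Since $\max_xp(x)\to0$, their total probability and their contribution to $H_n$ tend to $0$.

For $x\in G$, let $s(x)$ be the first $d$ bits of $w(x)$. Put
\begin{equation*}
S_i=\{s(x):x\in G,\ x_1=i\},\qquad T'_j=\bigcup_{i\in N(j)}S_i .
\end{equation*}
These sets are nonempty for large $n$. Each word $w(x)v$, with $x\in G$ and $v\in T'_{x_n}$, begins the encoding of a producible infinite sequence that starts with $x$. By the delay condition, these words are distinct and form a prefix code. Kraft's inequality for those that start with $s$ reads
\begin{equation}\label{eq:pers}
\sum_{x\in G:\,s(x)=s}|T'_{x_n}|\,2^{-l(x)}\le1 .
\end{equation}

Among the channels with each $W(\cdot|i)$ supported in $S_i$, choose one that maximizes $H(S)$. Let $q$ be its output distribution and let $q^*_i=\min_{s\in S_i}q(s)$. If $W(s|i)>0$ then $q(s)=q_i^*$, since otherwise moving a little mass from $s$ to a minimizer would increase $H(S)$. It follows that $q^*_i\ge\mu_i2^{-d}$ and $H(S)=-\sum_i\mu_i\log q^*_i$.

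Multiply \eqref{eq:pers} by $q(s)$ and sum over $s$. As $q(s(x))\ge q^*_{x_1}$, we obtain \eqref{eq:weighted} with $c(x)=q^*_{x_1}|T'_{x_n}|$. The sets $T_j$ of the channel $W$ are contained in the sets $T'_j$, so $E[\log c]\ge-\gamma_d$. Since $\log c$ is bounded uniformly in $n$, we have $E[y1_G]\ge H_n-\gamma_d-o(1)$. Also $E[l]\ge E[l1_G]$, and $\log c$ is a boundary function. Lemmas \ref{lem:conv} and \ref{lem:spread} complete the proof of (b) and (c).

\subsection{Part (d)}\label{sec:suff}

Let $l$ attain $\Lambda_n$, let $0<\eta\le1$, and take $\lambda$ from \eqref{eq:lambda}. We modify $l$ at small cost so that Lemma \ref{lem:real} applies. The vector $\lambda$ will play the part of the approximate eigenvector in coding for constrained channels \cite{ACH}.

We first normalize $\lambda$. Since $\Lambda_n\le H_n+1$, \eqref{eq:lower} gives $F(\lambda)\ge-2$. By stationarity,
\begin{equation}\label{eq:F2}
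F(\lambda)=H(\mu)+\sum_j\sum_{i\in N(j)}\mu_jP_{ji}\log\frac{\lambda_i}{\lambda(N(j))}.
\end{equation}
No logarithm in this sum is positive, so each is bounded below by a constant that depends only on $X$. Partition $\X$ into the smallest classes such that every $N(j)$ lies within one class. The ratios $\lambda_i/\lambda_{i'}$ are then bounded within each class. Hence there is an integer function $f$, constant on classes, such that
\begin{equation*}
\lambda'_i=2^{f(i)}\lambda_i\ge1,\qquad\sum_i\lambda'_i\le C,
\end{equation*}
where $C$ depends only on $X$. Let $g(j)$ be the value of $f$ on $N(j)$, and put $l'(x)=l(x)+g(x_n)-f(x_1)$. The pair $(l',\lambda')$ again satisfies \eqref{eq:sub}. Since $g(X_n)=f(X_{n+1})$, we have $E[l']=\Lambda_n$. Summing \eqref{eq:sub} over $i$ gives $E[2^{z-l'}]=\sum_x2^{-l'(x)}\le2C$.

Next, for $B\ge1$, let $l''(x)$ be the integer in $[z(x)-B,z(x)+B]$ nearest to $l'(x)$. Using $\max(t,0)\le2^t$, we find
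\begin{align*}
E[l'']&\le\Lambda_n+E[2^{z-B+1-l'}]\le\Lambda_n+2^{2-B}C,\\
2^{-l''(x)}&\le2^{-l'(x)}+2^{1-B}p(x).
\end{align*}

Finally, put $r_i=\lceil\lambda'_i/\eta\rceil$, so that $\lambda'_i\le\eta r_i\le(1+\eta)\lambda'_i$. Fix a delay $d'$ with $2^{d'}\ge2C/\eta$. Choose disjoint sets $S_i\subseteq\{0,1\}^{d'}$ of sizes $r_i$, and let $W(\cdot|i)$ be uniform on $S_i$. Independently of $s(x)$, give the block $x$ the length $l''(x)+1$ with probability $\delta\in(0,1)$, and $l''(x)$ otherwise. For $s\in S_i$, the left side of \eqref{eq:avg} equals
\begin{multline*}
\frac{1-\delta/2}{r_i}\sum_{x:\,x_1=i}r(N(x_n))\,2^{-l''(x)}\\
\le(1-\delta/2)(1+\eta)(2^\eta+2^{1-B}C).
\end{multline*}
Given $\delta$, choose $\eta$ and $B$, independently of $n$, so that this is at most $1-\delta/4$ and $2^{2-B}C\le\delta$. Lemma \ref{lem:real}, with parameters $d'$, $B+1$ and $\delta/4$, yields $L_n\le\Lambda_n+3\delta$ for large $n$. This completes the proof of Theorem \ref{th:main}.

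\section{Some Further Remarks}\label{sec:rem}

\begin{rem}[The maxentropic exception]
Take the walk on a cycle of Section \ref{sec:ex} with $a=1/2$. The constant lengths $l=n$ have $\rho(\M)=1$, so $\Lambda_n=n=H_n-\gamma$. However, the $R=m2^{n-1}$ blocks are equiprobable and need distinct codewords. Fewer than $2^t$ words are shorter than $t$, so with $b=\lfloor\log R\rfloor$,
\begin{equation*}
L_n\ge\sum_{t=1}^{b}\Big(1-\frac{2^t}{R}\Big)>b-\frac{2^{b+1}}R\ge\log R-2 .
\end{equation*}
Thus $L_n-\Lambda_n>\log m-3$, and the conclusions of (b) and (d) both fail for $m\ge9$. We have not determined $L_n$ for general maxentropic sources.
\end{rem}

\begin{rem}[The cost of a single table]
Let $h$ be the entropy rate, and let $P^\lambda_{ji}=\lambda_i/\lambda(N(j))$ for $i\in N(j)$. Lemma \ref{lem:gain} and \eqref{eq:F2} give
\begin{equation*}
H_n-\gamma=nh+\inf_\lambda\sum_j\mu_j\,D\big(P_{j\cdot}\,\|\,P^\lambda_{j\cdot}\big).
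\end{equation*}
The chain $\mathbf P^\lambda$ draws symbols independently with weights $\lambda$ and rejects the forbidden ones. Outside the maxentropic case, and up to rounding, the cost per block of using a single table is therefore the divergence of the source from this family. Both the source of Table \ref{tab:code} and the four-symbol source of \cite{DL08} belong to the family. For the latter $\gamma=1/2$, which accounts for the half bit saved in \cite{DL08}.
\end{rem}

\begin{rem}[The rounding constants]
We claim no novelty for $\sigma$ or $\kappa$. The first is Gallager's constant \cite{gallager78}. Rounding at a shifted threshold is the generalized Shannon code of \cite{DS}, and a Huffman redundancy of about $0.0287$ bits is known to be typical for large alphabets \cite{NK}. For irrational binary memoryless sources, \cite{szp} gives the larger limit $3/2-\log e=0.0573\ldots$ for the Huffman code, which disagrees with the case $d=0$ of Theorem \ref{th:main}(c). That value equals $\int_0^1(u+1-2^u)\,du$, the cost of the first rounding rule of Section \ref{sec:direct}. The second rule also satisfies Kraft's inequality for large $n$, and costs less.
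\end{rem}

\begin{rem}[Finite state sources]
Sources whose symbols are attached to transitions are also considered in \cite{DL08}. Their constraints may have unbounded range, but the asymptotic formula for $L_n$ remains valid. Let $X$ be the sequence of edge labels along a stationary irreducible Markov walk on a finite graph. We assume that all edges have positive probability, and that the source is \emph{unifilar}, meaning that the edges leaving a state have distinct labels. Definition \ref{def:irr} is applied to the closed walks of this graph.

Let $\gamma^{(k)}$ be the minimum of $I(U;V)$ over the pairs such that $U$ and $V$ are each distributed as $X_1\cdots X_k$ and the word $UV$ is always producible. By data processing, $\gamma^{(k)}$ is nondecreasing. Taking for $U$ and $V$ two consecutive blocks of the source shows that it is at most the logarithm of the number of states. Put $\gamma=\lim_k\gamma^{(k)}$.
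\end{rem}

\begin{thm}\label{th:fs}
Let $X$ be a stationary irreducible unifilar finite state source. If $X$ is not maxentropic, all limit points of $L_n-(H_n-\gamma)$ lie in $[0,\sigma]$. If $X$ is irrational, this sequence converges to $\kappa$.
\end{thm}
\begin{IEEEproof}
We first check that Lemma \ref{lem:spread} still holds. The edges of the walk form a stationary irreducible Markov source with the same set $\R$. Let $\tilde z$ be the self-information of the first $n$ edges. By unifilarity $z=\tilde z+\xi_n$, where $\xi_n$ is the logarithm of the posterior probability of the true initial state given $X_1,\ldots,X_n$. By martingale convergence, $\xi_n$ tends almost surely to a finite limit. Replacing $\xi_n$ by $\xi_{k'}$ therefore changes the expectation in \eqref{eq:fourier} by an amount that tends to $0$ as $k'\to\infty$, uniformly in $f$ and in $n\ge k'$. After this replacement, \eqref{eq:fourier} for the edge source applies, with boundaries of length $k'\ge k$. So \eqref{eq:fourier} holds for $X$, and the lemma follows from it as before.

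For the upper bounds, fix $k$. Let the first and the last $k$ symbols of a block play the roles of $x_1$ and $x_n$. Let $\mu$ be their common distribution, and let $N(j)$ be the set of words $i\in\X^{(k)}$ such that $ji$ is producible. The proofs of Lemma \ref{lem:gain}(i),(ii), of Lemma \ref{lem:real} and of Section \ref{sec:direct} use the Markov property only through Lemma \ref{lem:spread}. They give the upper bounds with $\gamma^{(k)}$ in place of $\gamma$. Now let $k\to\infty$.

For the lower bounds we use a synchronizing word, a standard tool of symbolic dynamics \cite{LM}. Choose a producible word $\omega$ for which the set of possible terminal states has the least size. If $u\omega$ is producible, it has the same terminal states as $\omega$. Hence
\begin{equation}\label{eq:sync}
u\omega\text{ and }\omega v\text{ producible}\ \Longrightarrow\ u\omega v\text{ producible}.
\end{equation}
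Call a producible word \emph{good} if it contains $\omega$, and let $G$ be the set of good blocks. By irreducibility, $\varepsilon_n=1-p(G)$ decays exponentially.

For a producible word $x$, define its \emph{types} $\alpha(x)=\{u:ux\text{ producible}\}$ and $\beta(x)=\{v:xv\text{ producible}\}$. They are determined by the sets of possible initial and terminal states of $x$, so they take finitely many values. Whether $xx'$ is producible depends only on $\beta(x)$ and $\alpha(x')$. Let $a$ and $b$ range over the values of $\alpha$ and $\beta$ on good words of any length, and let $N(b)$ be the set of those $a$ that can follow $b$. This set is nonempty by irreducibility.

By \eqref{eq:sync}, if $x$ is good, $\alpha(x)$ depends only on the prefix of $x$ that ends with the first occurrence of $\omega$, and $\beta(x)$ only on the suffix that starts with the last one. By stationarity, there are thus positive distributions $(\mu_a)$ and $(\nu_b)$ such that the probabilities of $\{x\in G,\ \alpha(x)=a\}$ and $\{x\in G,\ \beta(x)=b\}$ are within $\varepsilon_n$ of $\mu_a$ and $\nu_b$.

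Take a pair $(U,V)$ that attains $\gamma^{(n)}$, and a limit point of the distribution of $(\beta(U),\alpha(V))$. We obtain a pair $(U',V')$ with $U'\sim\nu$, $V'\sim\mu$, $V'\in N(U')$ and $I(U';V')\le\gamma$. For every positive vector $\lambda$ we have $H(V'|U')\le E[\log(\lambda(N(U'))/\lambda_{V'})]$, and so
\begin{equation}\label{eq:weak}
\sum_a\mu_a\log\frac{\lambda_a}{\mu_a}-\sum_b\nu_b\log\lambda(N(b))\le\gamma .
\end{equation}

Given a code that is uniquely decodable for $X$, define $\M$ as in \eqref{eq:M}, summing only over $x\in G$ and using $\alpha(x),\beta(x)$ in place of $x_1,x_n$. By \eqref{eq:sync} and induction, a sequence of good blocks is producible as soon as all its consecutive pairs are. So \eqref{eq:count} holds, and for $\eta=1/n$ the vector \eqref{eq:lambda} has entries between $1$ and $O(n^3)$. Define $c$ on $G$ by \eqref{eq:c}, with the same substitution, and put $c=1$ elsewhere. Then \eqref{eq:weighted} holds. Since $|\log c|=O(\log n)$, $z=O(n)$ and $\varepsilon_n$ decays exponentially, \eqref{eq:weak} gives
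\begin{equation*}
E[(z+\log c)1_G]\ge H_n-\gamma-o(1).
\end{equation*}
Finally, $c$ agrees with a function of the first and last $k$ symbols outside an event of probability at most $2\varepsilon_k$. As $k$ is arbitrary, $z+\log c$ becomes uniform modulo $1$ in the irrational case. Lemma \ref{lem:conv} gives both lower bounds.
\end{IEEEproof}

\end{document}
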